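# A Short Achievability Proof for the Information Bottleneck with Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the information bottleneck (IB) problem in which a relay compresses a binary phase shift keying (BPSK) symbol observed in Gaussian noise. Song, Wan, Liao, Xu, Caire and Shamai gave an analytic lower bound for this problem by combining two-level, multi-level and soft ($\tanh$) quantization. Most of their proof consists of two integral estimates for the rate of the soft quantizer. We prove the same theorem, with the same parameters and ranges, by using the output of the two-level quantizer as side information for the soft one. The chain rule then gives a single inequality from which both estimates follow. No variational distribution or Gaussian tail bound is needed, and no integral has to be estimated.

## I. Introduction

### A. The IB problem and its role in communications

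The IB problem of Tishby *et al.* [1] concerns a Markov chain $Y\to X\to T$, where $Y$ is a source, $X$ an observation and $T$ a representation to be designed. One maximizes the **relevance** $I(Y;T)$ under a budget on the **complexity** $I(X;T)$. This tradeoff governs remote source coding under logarithmic loss [2] and communication through oblivious relays [3]. Exact solutions for doubly symmetric binary pairs and for jointly Gaussian pairs are reviewed in [4], along with applications to learning.

For a binary source in Gaussian noise, Song *et al.* [5] constructed three explicit schemes. Their main result [5, Theorem 1] bounds the optimal relevance from below by the best of the three. We know of no proof of it other than theirs.

### B. Main contributions

The schemes and the theorem are those of [5]. Our contribution is a shorter proof.

- We bound the complexity of the soft quantizer by that of the two-level quantizer plus a mean-square error. The two gains of [5] correspond to two choices of the flip probability in the two-level quantizer.
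- The same calculation certifies larger gains, which grow exponentially with the rate budget instead of as its square root.

The underlying device is standard: pay for a coarse description of the channel input, and then for the approximation error. It is the idea of the covering bound of Yang and Barron [6], and it is applied to Gaussian channels and rate-distortion functions in [7, Section 5]. What we add is that a randomly flipped sign bit, used as the description, yields exactly the bounds of [5].

### C. Notations and organization of the paper

Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy, $H_b$ for the binary entropy function, and $Q(x)$ for the probability that a standard Gaussian variable exceeds $x$.

Section II states the problem and recalls the earlier proof. Section III treats the three schemes and then combines them. Section IV concludes, and two short appendices check the parameter values.

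## II. System Model and Preliminary Results

### A. Formulation of the IB problem

Fix $\beta\ge0$ and $R\ge0$. Let $Y$ be uniform on $\{-1,1\}$, and let $X=\beta Y+\epsilon$ with $\epsilon\sim\mathcal N(0,1)$ independent of $Y$. The optimal relevance is

$$
I^\star(R)=\sup\{I(Y;T):\ Y\to X\to T,\ \ I(X;T)\le R\}. \tag{1}
$$

Every $T$ that meets the constraints gives a lower bound on $I^\star(R)$. The task is therefore to show that each scheme is well defined and has complexity at most $R$.

We use only textbook facts [8, Chapters 2 and 8]: the chain rule, translation invariance of $h$, the fact that conditioning does not increase $h$, and the maximum-entropy bound

$$
h(W)\le\tfrac12\ln\big(2\pi e\,\mathbb E[W^2]\big) \tag{2}
$$

for a real random variable $W$ with a density and a finite second moment.

### B. State-of-the-art proof: the variational method

To bound the complexity of the soft quantizer, [5, Section III-C and Appendix B] replaces its output density by a two-component Gaussian mixture. This leaves a double integral of $\ln\cosh$, which is estimated twice. The first estimate uses a minorant of $\ln\cosh$, the symmetry of the density of $\tanh(\beta X)$, and two applications of Jensen's inequality. The second uses another minorant, splits both integrals by sign, and applies a Gaussian tail bound. Displays (7)–(10) below replace this whole calculation, namely [5, (28)–(39)].

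## III. Achievable Bounds for the Binary-Gaussian IB Problem

### A. Achievability via two-level random quantization

Let $S=1$ if $X\ge0$, and $S=-1$ otherwise. For $m\in[-1,1]$, let $Z\in\{-1,1\}$ have mean $m$ and be independent of $(X,Y)$. The two-level quantizer outputs

$$
B_m=SZ,
$$

which is the sign of $X$ flipped with probability $q=(1-m)/2$. Since $X$ has a symmetric density, $B_m$ is uniform. Given $X$, its only randomness is $Z$. Hence

$$
I(X;B_m)=\ln2-H_b\!\left(\frac{1-m}{2}\right)=:c(m). \tag{3}
$$

**Proposition 1** (Two-level quantization). *Let $0\le R\le\ln2$ and $p=Q(\beta)$. The equation $\ln2-H_b(q)=R$ has a solution $q\in[0,1]$, and every solution satisfies*

$$
I^\star(R)\ge I_1(q):=\ln2-H_b\big(p(1-q)+q(1-p)\big).
$$

*Proof.* See Appendix A.

### B. Achievability via multi-level deterministic quantization

For $R>0$, put $L=\lceil e^R\rceil\ge2$ and consider the probability vectors

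$$
\pi_1=\frac1L-\Delta,\qquad \pi_2=\dots=\pi_L=\frac1L+\frac{\Delta}{L-1}. \tag{4}
$$

The entropy $H(\pi)$ equals $\ln L\ge R$ at $\Delta=0$, and $\ln(L-1)<R$ at $\Delta=1/L$. By continuity, $H(\pi)=R$ for some $\Delta$. Fix any such $\Delta$. For $R=0$, take $L=1$, $\Delta=0$ and $\pi_1=1$.

The distribution function of $X$ is continuous. So there are thresholds $-\infty=q_0\le q_1\le\dots\le q_L=\infty$ with $\mathbb P(q_{j-1}<X\le q_j)=\pi_j$. Let $T$ be the index of the cell containing $X$; any other distinct labels give the same mutual informations. Since $T$ is a function of $X$, we have $I(X;T)=H(\pi)=R$. Writing $I(Y;T)=H(T)-H(T|Y)$ proves the next statement.

**Proposition 2** (Deterministic quantization). *For every $R\ge0$, with $\Delta$ and the thresholds chosen as above,*

$$
I^\star(R)\ge I_2(\Delta):=R+\frac12\sum_{y=\pm1}\sum_{j=1}^L w_j(y)\ln w_j(y),
$$

*where $w_j(y)=\mathbb P(T=j\mid Y=y)=Q(q_{j-1}-\beta y)-Q(q_j-\beta y)$.*

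### C. Achievability via soft quantization

The soft quantizer with gain $\alpha\ge0$ outputs

$$
T_\alpha=\alpha\widehat X+N,\qquad \widehat X=\tanh(\beta X), \tag{5}
$$

where $N\sim\mathcal N(0,1)$ is independent of $(X,Y,Z)$. Put

$$
f=\mathbb E[\widehat X^2],\qquad g=\mathbb E|\widehat X|,\qquad a=\frac{1+f}{2}.
$$

Here $f$ and $g$ are the quantities $f(\beta)$ and $g(\beta)$ of [5]. Because $\widehat XB_m=|\widehat X|Z$,

$$
\mathbb E\big[(\widehat X-B_m)^2\big]=f+1-2mg=2(a-mg). \tag{6}
$$

Taking $m=1$ shows that $a>g$, since $|\widehat X|<1$.

Now use $B_m$ as side information. For every $m\in[-1,1]$,

$$
\begin{aligned}
I(X;T_\alpha)&\le I(X;B_m)+I(X;T_\alpha\mid B_m)\\
&=c(m)+h(T_\alpha-\alpha B_m\mid B_m)-h(N)\\
&\le c(m)+\tfrac12\ln\big(1+2\alpha^2(a-mg)\big)\\
&\le c(m)+\alpha^2(a-mg).
\end{aligned} \tag{7}
$$

The first line is the chain rule for $I(X;B_m,T_\alpha)$. The second uses (3), translation invariance and $h(T_\alpha\mid X,B_m)=h(N)$. The third drops the conditioning and applies (2) and (6) to $T_\alpha-\alpha B_m=\alpha(\widehat X-B_m)+N$. The last is $\ln(1+x)\le x$.

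We make two choices of $m$.

**(i) A noisy sign.** For $|m|<1$,

$$
c(m)\le1-\sqrt{1-m^2}. \tag{8}
$$

Indeed, both sides and their first derivatives vanish at $0$, and their second derivatives satisfy $(1-m^2)^{-1}\le(1-m^2)^{-3/2}$. Set $u=g\alpha^2$ and $m=u/\sqrt{1+u^2}$. Then $\sqrt{1-m^2}+mu=\sqrt{1+u^2}$, so (7) and (8) give

$$
I(X;T_\alpha)\le a\alpha^2+1-\sqrt{1+g^2\alpha^4}. \tag{9}
$$

**(ii) The exact sign.** At $m=1$, (7) reads

$$
I(X;T_\alpha)\le\ln2+(a-g)\alpha^2. \tag{10}
$$

Equating each right-hand side to $R$ gives the two gains of [5].

**Proposition 3** (Soft quantization). *The gains*

$$
\alpha_{\mathrm{lb}_1}=\sqrt{\frac{(R-1)(1+f)+\sqrt{(1+f)^2+4g^2(R^2-2R)}}{\big((1+f)^2-4g^2\big)/2}}\qquad(R\ge0), \tag{11}
$$

$$
\alpha_{\mathrm{lb}_2}=\sqrt{\frac{R-\ln2}{\frac12+\frac f2-g}}\qquad(R\ge\ln2) \tag{12}
$$

*are well defined in the indicated ranges, and each satisfies $I(\widehat X;T_\alpha)=I(X;T_\alpha)\le R$. In these respective ranges, $I^\star(R)$ is therefore at least*

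$$
I_3(\alpha_{\mathrm{lb}_1}):=I(Y;T_{\alpha_{\mathrm{lb}_1}})\qquad\text{and}\qquad I_4(\alpha_{\mathrm{lb}_2}):=I(Y;T_{\alpha_{\mathrm{lb}_2}}).
$$

*Proof.* See Appendix B.

### D. The unified achievable bound

Choosing the best available scheme from Propositions 1–3 proves the theorem of Song *et al.*

**Theorem 1** (Achievable IB bound for Gaussian mixtures [5, Theorem 1]). *For all $\beta\ge0$ and $R\ge0$,*

$$
I^\star(R)\ge\max\big\{I_1(q),\ I_2(\Delta),\ I_3(\alpha_{\mathrm{lb}_1}),\ I_4(\alpha_{\mathrm{lb}_2})\big\}.
$$

*As in [5], the term $I_1$ is present when $R\le\ln2$, and the term $I_4$ when $R\ge\ln2$. Each term is attained by its scheme with complexity at most $R$.*

The following two remarks are not needed for the proof.

**Remark 1** (Larger feasible gains). Stopping at the third line of (7) shows that, whenever $c(m)\le R$, the gain

$$
\alpha(m)=\sqrt{\frac{e^{2(R-c(m))}-1}{2(a-mg)}}
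$$

is feasible. Each gain in Proposition 3 satisfies $c(m)+\alpha^2(a-mg)\le R$ for the $m$ used to derive it. Since $e^x-1\ge x$, it is at most the corresponding $\alpha(m)$. For fixed $\beta$, the gain $\alpha(1)$ grows like $e^R$, whereas (11) and (12) grow like $\sqrt R$.

A larger gain cannot lower the relevance. To see this, let $0\le\rho\le1$ and let $N'$ be an independent standard Gaussian variable. Then $\rho T_\alpha+\sqrt{1-\rho^2}\,N'$ has the same joint law with $Y$ as $T_{\rho\alpha}$. Data processing gives $I(Y;T_{\rho\alpha})\le I(Y;T_\alpha)$.

**Remark 2** (Relation to the variational method). By the classical identity $\max_m\{mu-c(m)\}=\ln\cosh u$, the minimum over $m$ of the last line of (7) is $a\alpha^2-\ln\cosh(g\alpha^2)$. Applying the two minorants of $\ln\cosh$ used in [5] to this expression gives (9) and (10). This explains why the two proofs reach the same constants.

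## IV. Conclusion

The two rate estimates behind the achievable bound of [5] follow from one chain-rule comparison between the soft and two-level quantizers. The comparison involves only two moments of the soft quantizer's input, and it also permits larger gains. It provides no converse, so it does not determine the exact value of (1).

## Appendix A: Proof of Proposition 1

The function $H_b$ is continuous with range $[0,\ln2]$, so $q$ exists. With $m=1-2q$, (3) gives $I(X;B_m)=R$. Given either value of $Y$, the sign $S$ differs from $Y$ with probability $p$. Hence $B_m$ differs from $Y$ with probability $p(1-q)+q(1-p)$. As $B_m$ is uniform, $I(Y;B_m)=I_1(q)$. ∎

## Appendix B: Proof of Proposition 3

Both $I(\widehat X;T_\alpha)$ and $I(X;T_\alpha)$ equal $h(T_\alpha)-h(N)$. Since $a>g$, the gain (12) is well defined, and it makes the right-hand side of (10) equal to $R$.

For (11), consider the quadratic

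$$
P(s)=(as+1-R)^2-(1+g^2s^2)=(a^2-g^2)s^2-2a(R-1)s+R^2-2R.
$$

Its leading coefficient is positive, and $P(R/a)=-g^2R^2/a^2\le0$. So its roots are real, and the larger one satisfies

$$
s_+=\frac{2a(R-1)+\sqrt{4a^2+4g^2(R^2-2R)}}{2(a^2-g^2)}\ \ge\ \frac Ra\ \ge\ 0.
$$

Because $2a=1+f$, the gain (11) is $\sqrt{s_+}$. Moreover $as_++1-R\ge1$, so $P(s_+)=0$ gives $as_++1-R=\sqrt{1+g^2s_+^2}$. Thus the right-hand side of (9) equals $R$ at $\alpha=\alpha_{\mathrm{lb}_1}$. ∎
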